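# Tight Proxy and Oracle Bounds for Aggregate Nearest Neighbor Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Aggregation Query over Nearest Neighbors (AQNN) aggregates a known attribute over a neighborhood defined by an expensive oracle model, with help from a cheap proxy model. Wang, Amer-Yahia, Lakshmanan and Cheng gave sample sizes for such queries in terms of the attribute's range. We determine the number of calls to both models for every attribute column, neighborhood, proxy quality, tolerance and confidence level. Both numbers are values of one explicit function of the column. An algorithm that knows nothing about the neighborhood or the proxy's quality attains them simultaneously for AVG, VAR, SUM, COUNT and PCT. Conversely, every adaptive algorithm needs as many calls on some nearby input, even if it is designed for the given one. The bounds match up to absolute constants and an additive $O(\rho^{-1}\log(1/\alpha))$, where $\rho$ is the neighborhood density and $\alpha$ the failure probability. On skewed columns, the cost can be independent of the dataset size where the range-based bound exceeds a full scan. The method also answers MEDIAN queries.

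## 1 Introduction

An insurer may want the average treatment cost of patients who resemble a given patient. The costs are stored in a table, but resemblance is decided by embeddings that must be computed at query time. Wang et al. [1] call such a query an AQNN. Their framework, SPRinT, runs a cheap proxy on a uniform sample of size $s$ and an expensive oracle on a pilot sample of size $s_p$. It then aggregates the objects that the proxy selects. Their main theorem gives values of $s$ and $s_p$ for AVG and VAR. For AVG with values in $[a,b]$ and tolerance $\varepsilon$, it asks for $s$ of order $(b-a)^2\log(1/\alpha)/(\rho\varepsilon^2)$.

**Objectives and Challenges.** We want (**O1**) the fewest calls to each model and (**O2**) an error guarantee that holds for every proxy. Three things stand in the way.

First, one outlier can make the range useless, although the column is known and the outlier could simply be inspected. Second, the best way to sample a skewed column depends on the number of proxy mistakes, which is unknown. Third, proving optimality requires perturbing the neighborhood. For AVG and VAR, a perturbation also changes which objects matter.

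**Our Contributions.**

- We define a function $N$ that measures the cost of an AQNN on a given column (§3.1).
- We give an algorithm, Tier, whose proxy and oracle costs are both bounded by $N$. It has no distributional assumptions and loses no logarithmic factors (§3.2, Theorems 1 and 2).
- We prove matching lower bounds around every input, for adaptive and possibly biased algorithms (Theorem 3). They also show that the pilot size stated in [1] lacks a necessary dependence on proxy quality (§3.3).
- We extend the guarantee to all quantiles. This covers MEDIAN, which [1] leaves open (§3.4).

Related work is in §4, open questions are in §5, and all proofs are in the Appendix.

## 2 Problem Studied

### 2.1 Nearest Neighbor Queries

Let $D=\{1,\dots,n\}$, and fix a query target and a radius. The *neighborhood* $Y\subseteq D$ consists of the objects whose oracle embedding lies within that radius of the target. We assume $k=|Y|\ge1$ and put $\rho=k/n$.

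Both models are black boxes. An oracle call on $i$ returns its oracle embedding, and hence $y_i=\mathbf 1[i\in Y]$. A proxy call returns its proxy embedding, and hence its proxy distance $d_i$ from the target.

A threshold $t\in[-\infty,\infty)$ selects the set $Z_t=\{i:d_i\le t\}$. We measure proxy quality by
$$e=\min_t|Z_t\triangle Y|,\qquad \eta=e/k.$$
Since $Z_{-\infty}=\emptyset$, we have $e\le k$.

This measure is equivalent to the F1 score that SPRinT maximizes. If $\mathrm{F1}^*$ is the best score of any $Z_t$, then
$$1-\mathrm{F1}^*\le\eta\le3(1-\mathrm{F1}^*).$$
Indeed, $1-\mathrm{F1}=|Z_t\triangle Y|/(|Z_t|+k)$, and $|Z_t|>2k$ forces $\mathrm{F1}\le2/3$.

### 2.2 Aggregation Queries over Nearest Neighbors

As in [1], each object has a known attribute value $v_i\in\mathbb R$. For a nonempty set $X$, let $\mu_X$ and $\sigma_X^2$ be the mean and population variance of its values. Write $\mu=\mu_Y$ and $\sigma^2=\sigma_Y^2$.

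The *value-sensitive* queries AVG and VAR ask for $\mu$ and $\sigma^2$. The *count-sensitive* queries COUNT and PCT ask for $k$ and $\rho$. SUM asks for $\sum_{i\in Y}v_i$. We write $\mathrm{agg}(X)$ for the answer when the neighborhood is $X$.

### 2.3 Problem Statement

Given $\varepsilon>0$ and $0<\alpha\le1/10$, we must return $\mathrm{agg}(Y)$ within $\varepsilon$ with probability at least $1-\alpha$. Only the algorithm is random. All constants, including $C$ and those hidden in $O(\cdot)$, are absolute unless stated otherwise.

| Notation | Description |
|---|---|
| $n,\ k,\ \rho$ | dataset size, neighborhood size, density |
| $e,\ \eta$ | mistakes of the best proxy threshold, and $e/k$ |
| $L$ | $\ln(1/\alpha)$ |
| $s,\ s_p$ | total numbers of proxy calls and oracle calls |
| $x_A$ | restriction of a vector $x$ to the set $A$ |
| $\mathbf 1$ | all-ones vector |

*Table 1: Notation.*

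## 3 Our Solution

### 3.1 Objectives and Challenges

Objects differ in how much their membership affects the answer. We record this in an *influence vector* $u$, measured in units of the tolerance:
$$\text{AVG: }u_i=\frac{|v_i-\mu|}{\varepsilon k},\qquad
\text{VAR: }u_i=\frac{|(v_i-\mu)^2-\sigma^2|}{\varepsilon k}+\frac{|v_i-\mu|}{\sqrt\varepsilon\,k}.$$
For SUM, COUNT and PCT, $u_i$ is $|v_i|/\varepsilon$, $1/\varepsilon$ and $1/(\varepsilon n)$, respectively.

For $x\in\mathbb R^n$ and real $j\ge0$, define
$$N(x,j)=\min_{D=H\sqcup M\sqcup T}\Big\{|H|+L\big(\|x_{M\cup T}\|_1+\|x_M\|_1^2+j\|x_T\|_2^2\big)\Big\}.$$
Think of $j$ as a number of mistakes whose positions are unknown. The partition has three tiers. The heavy tier $H$ is inspected in full. The middle tier $M$ is sampled in proportion to $|x_i|$, and the tail $T$ in proportion to $|x_i|+jx_i^2$.

We will show that the oracle cost is $N(u,e)$ and the proxy cost is $N(u,k)$. An algorithm cannot evaluate either expression directly, because $u$, $e$ and $k$ all depend on $Y$.

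### 3.2 The Tier Framework

Tier reduces every query to a constant number of sums with known coefficients. To draw a sample from a *design* $\pi\in[0,1]^n$ means to include each object $i$ independently with probability $\pi_i$. Put $\theta=1/(cL)$, where $c$ is a large absolute constant.

#### 3.2.1 Tier-Sum

Given $x\in\mathbb R^n$, Tier-Sum estimates $\sum_{i\in Y}x_i$ within $1$. It ignores objects with $x_i=0$, and returns $0$ if $x=0$.

For each $j\in\{0,\dots,n\}$, take a partition that attains $N(x,j)$ and set
$$\tilde\pi^{\,j}_i=\begin{cases}1,&i\in H,\\ \min\{1,\ |x_i|(1+\|x_M\|_1)/\theta\},&i\in M,\\ \min\{1,\ (|x_i|+jx_i^2)/\theta\},&i\in T.\end{cases}$$

We arrange these designs in increasing *levels* $\ell=0,1,\dots$. Let $j_\ell$ be the largest $j\le n$ with $N(x,j)\le2^\ell N(x,0)$. The last level is the first one with $j_\ell=n$. The design of level $\ell$ and the pilot design are
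$$\pi^\ell_i=\max_{\ell'\le\ell}\tilde\pi_i^{\,j_{\ell'}},\qquad \pi^\bullet_i=\min\{1,|x_i|/\theta\}.$$

For $B\subseteq D$, define a variance bound and its estimate from a pilot sample:
$$V_\ell(B)=\sum_{i\in B,\ \pi^\ell_i<1}\frac{x_i^2}{\pi_i^\ell},\qquad
\hat V_\ell(B)=\sum_{i\in B\cap\text{pilot},\ \pi^\ell_i<1}\frac{x_i^2}{\pi_i^\ell\pi_i^\bullet}.$$

**Algorithm 1: Tier-Sum$(x)$**

1. Draw two independent pilots from $\pi^\bullet$, and call both models on them.
2. Using the first pilot, let $\ell_1$ be the least level with $\min_t\hat V_\ell(Z_t\triangle Y)\le4\theta$. Let $\ell_2$ be the least level with $\hat V_\ell(Y)\le4\theta$. In either case, use the last level if none qualifies.
3. Using the second pilot, choose $\hat t$ to minimize $\hat V_{\ell_1}(Z_t\triangle Y)$. Write $z_i=\mathbf 1[d_i\le\hat t\,]$.
4. Draw $S$ from $\pi^{\ell_2}$ and $S_p$ from $\pi^{\ell_1}$, coupled so that $S_p\subseteq S$. Call the proxy on $S$ and the oracle on $S_p$.
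5. Return $\displaystyle\sum_{i\in S}\frac{x_iz_i}{\pi_i^{\ell_2}}+\sum_{i\in S_p}\frac{x_i(y_i-z_i)}{\pi_i^{\ell_1}}$.

The coupling in Line 4 exists because $Z_{-\infty}\triangle Y=Y$, which gives $\ell_1\le\ell_2$. Line 5 is the classical difference estimator [2, 3]. Its second term removes the bias of the proxy's selection.

#### 3.2.2 Tier-Avg and Tier-Var

The ideal center for AVG is the unknown $\mu$. Tier-Avg uses a median of the whole column instead, which costs only a constant factor.

**Algorithm 2: Tier-Avg$(v,\varepsilon)$**

1. Call the oracle on uniform objects, with replacement, until $\lceil cL\rceil$ draws have been neighbors. Let $\hat k$ be $n$ times the observed fraction of neighbors.
2. Let $\nu$ be a median of $v_1,\dots,v_n$. By Tier-Sum, suitably rescaled, obtain an estimate $\hat G$ of $\sum_{i\in Y}(v_i-\nu)$ within $\varepsilon\hat k/8$.
3. Put $\Delta=\varepsilon+|\hat G|/\hat k$. By Tier-Sum, obtain an estimate $\tilde k$ of $k$ within $\varepsilon\hat k/(16\Delta)$.
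4. Return $\nu+\hat G/\tilde k$.

Tier-Var computes $\tilde\mu=\text{Tier-Avg}(v,\sqrt\varepsilon/2)$. It then returns the result of Tier-Avg on the column $(v_i-\tilde\mu)^2$ with tolerance $\varepsilon/2$.

**Time Complexity.** An optimal partition can be taken to consist of three consecutive blocks in decreasing order of $|x_i|$ (Lemma 1). The designs are therefore computable in polynomial time. Unlike SPRinT, Tier reads the whole attribute column, which requires no model calls.

### 3.3 Theoretical Analysis

**Key insight.** The estimator has two parts. The oracle corrects the proxy on a hidden set of about $e$ objects. The proxy estimates a sum over a hidden set that behaves like one of $k$ objects. These are the same problem at two levels of sparsity, so one function describes both costs.

**Theorem 1 (Error and Cost for Value-Sensitive Queries).** *Consider AVG or VAR on any input. With probability at least $1-\alpha$, Tier has error at most $\varepsilon$ and*
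$$s\le C\big(N(u,k)+L/\rho\big),\qquad s_p\le C\big(N(u,e)+L/\rho\big).$$
*The algorithm is given only the column, $\varepsilon$ and $\alpha$.*

**Practical Implications.** Consider AVG on the heavy-tailed column $v_i=(n/i)^{2/3}$, with $\varepsilon\le1$ and $\rho$ a fixed constant. Then $\mu=O(1)$ and $u_i=O(v_i/(\varepsilon n))$. To bound $N(u,j)$, put the $j$ largest values in $M$ and the rest in $T$. This gives
$$s=O(L/\varepsilon^2),\qquad s_p=O\big(L/\varepsilon+L\eta^{2/3}/\varepsilon^2\big),$$
independently of $n$. The bound on $s$ in [1] contains $(b-a)^2\approx n^{4/3}$, so it exceeds a full scan.

Standard variance reduction does not close this gap. Suppose that $n$ is large, $\eta$ is small, and the mistakes fall on the $e$ largest values. To bring the variance of the difference estimator down to $\varepsilon^2$, uniform sampling needs order $n^{1/3}/\varepsilon^2$ oracle calls. Sampling in proportion to $v_i$ needs order $\eta^{1/3}/\varepsilon^2$.

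**Theorem 2 (Error and Cost for Count-Sensitive and SUM Queries).** *Consider COUNT, PCT or SUM on any input. With probability at least $1-\alpha$, Tier-Sum has error at most $\varepsilon$ and*
$$s\le C\big(N(u,k)+L\big),\qquad s_p\le C\big(N(u,e)+L\big).$$

**Practical Implications.** For PCT with $\varepsilon\le1$, this gives $s=O(L/\varepsilon+L\rho/\varepsilon^2)$ and $s_p=O(L/\varepsilon+L\rho\eta/\varepsilon^2)$. The corresponding sizes in [1] have order $L/\varepsilon^2$ and at least $L/(\rho^2\varepsilon^2)$.

**Theorem 3 (Lower Bounds around Every Input).** *Fix one of the five aggregates, a column, a nonempty set $Y$, and $0\le e\le k$. Consider any adaptive randomized algorithm, which may depend on all of these. Suppose it has error at most $\varepsilon$ with probability at least $1-\alpha$ whenever the true neighborhood $X$ satisfies $|X\triangle Y|\le k/2$.*

*(a) Fix any proxy distances. Suppose that for every $X$ with $|X\triangle Y|\le e/10$, the algorithm makes at most $m$ oracle calls with probability at least $9/10$. Then*
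$$N(u,e)\le C(m+L/\rho).$$
*This holds even if proxy calls are free.*

*(b) Let the proxy embeddings equal the oracle embeddings. Suppose that for every $X$ with $|X\triangle Y|\le k/10$, the algorithm makes at most $m$ calls to the two models together with probability at least $9/10$. Then*
$$N(u,k)\le C(m+L/\rho).$$

**Practical Implications.** Suppose the proxy makes $e$ mistakes on $Y$. Part (a) gives a hard input with the same column, the same proxy, and at most $1.1e$ mistakes. Part (b) shows that even a perfect proxy cannot reduce the total number of calls below Tier's. The optimality is local. Another method may be cheaper on one particular input, but not on all the nearby ones.

The additive term matters only for nearly constant columns or tiny neighborhoods. Indeed, $N(u,e)\ge N(u,0)=\sum_i\min\{1,Lu_i\}$. For AVG, this is at least $C'L/(2\rho)$ whenever $k\ge C'L$ and half of the column is at least $C'\varepsilon$ away from $\mu$. For VAR, replace $C'\varepsilon$ by $C'\sqrt\varepsilon$.

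The correct range-based statement is a special case.

**Corollary 4 (Bounds in Terms of the Range).** *Let the values lie in $[a,b]$. Put $\zeta=\varepsilon/(b-a)$ for AVG and $\zeta=\varepsilon/(b-a)^2$ for VAR, and assume $\zeta\le1$. With probability at least $1-\alpha$, Tier has error at most $\varepsilon$ and*
$$s=O\Big(\frac{L}{\rho\zeta^2}\Big),\qquad s_p=O\Big(\frac L\rho\Big(\frac1\zeta+\frac\eta{\zeta^2}\Big)\Big).$$
*If $\zeta$ is below a small constant and $k/L$ is above a large one, then both bounds, capped at $n$, are optimal on a two-valued column in the sense of Theorem 3.*

**The pilot size in [1].** For AVG, Theorem 1 of [1] promises error $\omega_S+2(b-a)\lambda/|Y\cap S|$ from a pilot of size $32\ln(2/\alpha)/\lambda^2$. Here $\omega_S$ is the sampling tolerance, $\lambda$ is a free parameter, and nothing is assumed about the proxy.

Take a 0/1 column and $S=D$, and fix $\lambda$ and $\alpha$. On all neighborhoods of density at least $1/4$, the promised error is $O(n^{-1/2})$ from $O(1)$ oracle calls. Corollary 4, with $\rho=1/2$ and $\eta=1$, shows that this error requires $\Omega(n)$ oracle calls. So that pilot size cannot be correct as stated, for any algorithm.

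### 3.4 Algorithm for MEDIAN Queries

Let $F(z)=|\{i\in Y:v_i\le z\}|/k$ and $0<\zeta\le1$. Compute $\hat k$ as in Algorithm 2, and run Tier-Sum on $x=8\cdot\mathbf 1/(\zeta\hat k)$. Let $\hat F(z)$ be the part of its output that comes from objects with $v_i\le z$, divided by the whole output.

**Theorem 5 (Error and Cost for Quantile Queries).** *With probability at least $1-\alpha$, we have $\sup_z|\hat F(z)-F(z)|\le\zeta$, and $s$ and $s_p$ satisfy the bounds displayed in Corollary 4. For estimating $F$, these bounds are optimal under the conditions of that corollary.*

Thus one run gives the median, and every other quantile, within rank error $\zeta k$.

## 4 Related Work

**Aggregation with proxies.** Our model and query classes come from [1]. ABae [4] stratifies by proxy score and attains the mean squared error rate of the optimal allocation over its strata. It runs the proxy on every record. Prediction-powered inference [5] and active inference [6] use difference estimators, and Sfyraki and Wang [7] give a non-asymptotic analysis of the latter.

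Shekhar et al. [8] are closest in setting. They construct confidence sequences for sums with known weights and side information. Their designs are proportional to size, or to size times a predicted score.

Given a good threshold, the upper bounds in Corollary 4 follow from Bernstein's inequality for a uniformly sampled difference estimator, and we regard them as folklore. What is new here is the bound for each column, its attainment without knowledge of $Y$ or $e$, and the matching lower bounds for both models.

**Sampling skewed attributes.** Each of our tiers has a precedent. These are outlier indexing [9], sampling in proportion to size [10], and sampling in proportion to squared size [11]. Aronow and Lopatto [12] find minimax design-unbiased strategies for totals when each outcome lies in a known interval. Our lower bounds allow bias and adaptivity, account for the number of proxy mistakes, and cover nonlinear aggregates.

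**Local lower bounds.** Comparing an algorithm with the best one on nearby inputs is standard in statistics. See Dang et al. [13] for mean estimation. The last two terms of $N$ are a form of the $K$-functional between $\ell_1$ and $\ell_2$ [14], which Blais, Canonne and Gur [15] used in distribution testing. Our change of measure is the usual one for adaptive sampling [16]. We combine it with a finite-difference argument to handle the dependence of $u$ on $Y$.

## 5 Conclusion

Up to constants and an additive $L/\rho$, an AQNN costs $N(u,k)$ proxy calls and $N(u,e)$ oracle calls on every column. We have not optimized the constants or evaluated Tier experimentally.

Three questions remain. The first is the exact cost when the additive term dominates. The second is whether a similar formula exists for measures of proxy quality that record where in the ranking the mistakes fall. The third is the treatment of MIN and MAX.

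## Appendix

### A.1 Preliminaries

We use three standard facts.

- **Chernoff bounds.** Consider a sum of independent $[0,1]$ variables. If its mean is at most $m$, it is at least $2m$ with probability at most $\exp(-m/3)$. If its mean is at least $m$, it is at most $m/2$ with probability at most $\exp(-m/8)$.
- **Maximal Bernstein inequality [17].** Consider independent centered variables bounded by $\theta$ in absolute value, with total variance at most $V$. Some partial sum reaches $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(2V+2\lambda\theta))$.
- **Change of measure.** For probability measures $P,P'$ and an event $W$, we have $P(W)\ln(1/P'(W))\le\mathrm{KL}(P\|P')+\ln2$.

**Lemma 1.**

1. *$N(x,j)$ depends on $x$ only through the multiset of the $|x_i|$. It is nondecreasing in each $|x_i|$ and in $j$. For $\lambda,\lambda'\ge1$, we have $N(\lambda x,\lambda'j)\le\lambda^2\lambda'N(x,j)$.*
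2. *$N(x+x',j)\le8\big(N(x,j)+N(x',j)\big)$.*
3. *For $\beta\ge0$ and $j\le n$,*
$$\tfrac19\min\{n,\ Ln\beta(1+j\beta)\}\le N(\beta\mathbf 1,j)\le Ln\beta(1+j\beta).$$
*In particular, $N(\mathbf 1/k,j)\le2L/\rho$ for $j\le k$.*
4. *For integer $j$, some optimal $H,M,T$ are consecutive in decreasing order of $|x_i|$.*

*Proof.* Part 1 is immediate from the definition.

For part 2, give each $i$ its tier in the optimal partition of whichever vector is larger at $i$ in absolute value. The vector with entries $\max(|x_i|,|x'_i|)$ then costs at most $2(N(x,j)+N(x',j))$. Apply part 1 with $\lambda=2$.

For the upper bound in part 3, take $T=D$. For the lower bound, either $|H|\ge n/3$, or else $|M\cup T|\ge2n/3$ and one of $M,T$ has size at least $n/3$.

For part 4, we may assume that all $x_i>0$. Exchanging an element of $H$ with a larger one outside $H$ does not increase the cost. If $j=0$, take $M=\emptyset$. Otherwise, suppose an optimal partition has $i\in M$ and $i'\in T$ with $x_{i'}>x_i$. Moving $i$ to $T$ does not help, so $2\|x_M\|_1\le(j+1)x_i$. Exchanging $i$ and $i'$ therefore changes the cost by at most $L(x_{i'}-x_i)(1-j)x_{i'}\le0$. ∎

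### A.2 Analysis of Tier-Sum

**Lemma 2.** *Fix $x$ and an ordering of $D$. With probability at least $1-\alpha/10$, both of the following hold.*

- *For every initial segment $I$ of the ordering, the output of Tier-Sum restricted to $I$ is within $1$ of $\sum_{i\in Y\cap I}x_i$.*
- *Tier-Sum makes $O(N(x,k)+L)$ proxy calls and $O(N(x,e)+L)$ oracle calls.*

*Proof.* **The designs.** By construction, $\sum_i\tilde\pi^{\,j}_i\le cN(x,j)$ and $\pi^\bullet\le\pi^0\le\pi^1\le\cdots$. Hence $V_\ell$ and $\hat V_\ell$ are nonincreasing in $\ell$.

Let $\ell(j)$ be the least level with $j_\ell\ge j$. Then $2^{\ell(j)}N(x,0)\le2N(x,j)$, and summing a geometric series gives
$$\sum_i\pi_i^{\ell(j)}\le4cN(x,j).\tag{1}$$
Moreover,
$$|B|\le j_\ell\ \Longrightarrow\ V_\ell(B)\le2\theta.\tag{2}$$
To see this, use the partition for $j_\ell$. Objects in $H$ contribute nothing. Those in $M$ contribute at most $\theta\|x_M\|_1/(1+\|x_M\|_1)$ in total. Each one in $T$ contributes at most $\theta/j_\ell$.

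**The pilots.** If $\pi^\ell_i<1$, then $\pi^\ell_i\ge\pi_i^\bullet=|x_i|/\theta$. So $\hat V_\ell(B)$ is a sum of independent variables in $[0,\theta^2]$, with mean $V_\ell(B)$. For a fixed level and a fixed $\lambda\ge4\theta$, we claim the following.

- (P1) If a fixed set $B$ has $V_\ell(B)\le\lambda/2$, then $\hat V_\ell(B)\le\lambda$, except with probability $\exp(-2cL/3)$.
- (P2) Every $t$ with $V_\ell(Z_t\triangle Y)>4\lambda$ has $\hat V_\ell(Z_t\triangle Y)>\lambda$, except with probability $2\exp(-cL)$.

(P1) is a Chernoff bound. For (P2), note that the sets $Z_t\setminus Y$ form a chain, and so do the sets $Y\setminus Z_t$. In each chain, take the smallest set with $V_\ell>2\lambda$, if there is one. If $V_\ell(Z_t\triangle Y)>4\lambda$, then $Z_t\triangle Y$ contains one of these two fixed sets. A Chernoff bound for each of them proves (P2).

**Line 2.** Take $\lambda=4\theta$. By (2) and (P1), we have $\ell_1\le\ell(e)$ and $\ell_2\le\ell(k)$.

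Next consider the highest level with $\min_tV_\ell(Z_t\triangle Y)>16\theta$, if there is one. By (2), it is not the last level. By (P2), it fails the test for $\ell_1$, and by monotonicity so does every lower level. Hence
$$\min_tV_{\ell_1}(Z_t\triangle Y)\le16\theta.$$
The same argument with $t=-\infty$ gives $V_{\ell_2}(Y)\le16\theta$.

**Line 3.** Condition on the first pilot, and take $\lambda=32\theta$. By (P1), the best threshold has $\hat V_{\ell_1}\le32\theta$, so $\hat t$ does too. By (P2), $V_{\ell_1}(Z_{\hat t}\triangle Y)\le128\theta$. Since $\ell_1\le\ell_2$,
$$V_{\ell_2}(Z_{\hat t})\le V_{\ell_2}(Y)+V_{\ell_1}(Z_{\hat t}\triangle Y)\le144\theta.$$

**Line 5.** Condition on both pilots. Restricted to $I$, the two sums have means $\sum_{i\in I}x_iz_i$ and $\sum_{i\in I}x_i(y_i-z_i)$. Each sum has independent terms, with centered values bounded by $\theta$ and total variance at most $144\theta$. By the maximal Bernstein inequality, each is within $1/2$ of its mean for all $I$, except with probability $2\exp(-cL/1200)$.

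Finally, (1) and Chernoff bounds control the sizes of $S$, $S_p$ and the two pilots. We have used a constant number of events, each failing with probability $O(\exp(-\Omega(cL)))$. For large $c$, their total is at most $\alpha/10$. ∎

### A.3 Proofs of Theorems 1 and 2

Theorem 2 is Lemma 2 with $x$ equal to $v/\varepsilon$, $\mathbf 1/\varepsilon$ or $\mathbf 1/(\varepsilon n)$. We now prove Theorem 1.

**AVG.** By Chernoff bounds, with probability at least $1-\alpha/10$, Line 1 of Algorithm 2 uses $O(L/\rho)$ calls and gives $k/2\le\hat k\le2k$. Assume this, and assume that both calls to Tier-Sum succeed. The total failure probability is at most $3\alpha/10$.

Put $G=k(\mu-\nu)$. Then $|\hat G-G|\le\varepsilon k/4$ and $|\tilde k-k|\le\varepsilon k/(8\Delta)\le k/8$. Since $|\hat G|\le\Delta\hat k$,
$$\Big|\frac{\hat G}{\tilde k}-\frac Gk\Big|\le\frac{|\hat G-G|}k+\frac{|\hat G|\,|\tilde k-k|}{k\tilde k}\le\frac\varepsilon4+\frac{\varepsilon\hat k}{8\tilde k}\le\frac\varepsilon4+\frac{2\varepsilon}7<\varepsilon.$$

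For the cost, put $\beta=|\mu-\nu|/(\varepsilon k)$. The vector passed to Tier-Sum in Line 2 has entries at most $16(u_i+\beta)$ in absolute value. Since $\Delta\le2\varepsilon+2|\mu-\nu|$, the vector in Line 3 has entries at most $64(1/k+\beta)$.

Because $\nu$ is a median, at least half of all objects have $u_i\ge\beta$. Split $\beta\mathbf 1$ into its restrictions to these objects and to the others. By Lemma 1(1), each part costs at most $N(u,j)$, so $N(\beta\mathbf 1,j)\le16N(u,j)$ for every $j$. By Lemma 1, both vectors therefore cost $O(N(u,j)+L/\rho)$ for $j\le k$. Apply Lemma 2.

**VAR.** The first call has influence vector at most $2u$ and returns $|\tilde\mu-\mu|\le\sqrt\varepsilon/2$.

The second column has neighborhood mean $\sigma^2+(\tilde\mu-\mu)^2$, which is within $\varepsilon/4$ of $\sigma^2$. The total error is thus at most $3\varepsilon/4$. The deviations of this column from its neighborhood mean are
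$$(v_i-\mu)^2-\sigma^2+2(\mu-\tilde\mu)(v_i-\mu).$$
So its influence vector at tolerance $\varepsilon/2$ is also at most $2u$. The result for AVG, applied twice, gives the cost bounds with failure probability at most $6\alpha/10$. ∎

### A.4 Proof of Theorem 3

Throughout, $k=|Y|$ is fixed. We treat PCT as COUNT with tolerance $\varepsilon n$. For nonempty $X$, define
$$\varphi_X(z)=\frac z\varepsilon\ \ (\text{SUM}),\qquad\frac1\varepsilon\ \ (\text{COUNT}),\qquad\frac{z-\mu_X}{\varepsilon k}\ \ (\text{AVG}).$$
For VAR there are two choices, and the argument applies to each:
$$\varphi_X(z)=\frac{z-\mu_X}{\sqrt\varepsilon\,k}\qquad\text{or}\qquad\varphi_X(z)=\frac{(z-\mu_X)^2-\sigma_X^2}{\varepsilon k}.$$

In every case, $\varphi_X$ is a polynomial in $z$ of degree at most two. Also, for fixed $z$, the quantity $|X|^2\varphi_X(z)$ is a polynomial of degree at most two in the indicator vector of $X$.

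For sets $F_1,F_2,F_3$ and $J\subseteq\{1,2,3\}$, write $F_J=\bigcup_{j\in J}F_j$. The next lemma says that changes which barely move the answer must have small total influence.

**Lemma 3.** *Let $0.9k\le|X|\le1.1k$. Let $F_1,F_2,F_3$ be disjoint sets of total size at most $k/100$, all inside $X$ or all outside $X$. Suppose $|\mathrm{agg}(X\triangle F_J)-\mathrm{agg}(X)|\le4\varepsilon$ for every $J$. Then $\big|\sum_{i\in F_j}\varphi_X(v_i)\big|\le51$ for some $j$.*

*Proof.* For SUM and COUNT this is immediate. For AVG, use
$$|\mu_{X\triangle F_1}-\mu_X|=\Big|\sum_{i\in F_1}(v_i-\mu_X)\Big|\Big/|X\triangle F_1|.$$

For VAR, let $\kappa=1$ if the sets lie outside $X$, and $\kappa=-1$ otherwise. Put
$$n_j=\kappa|F_j|,\quad k_j=|X|+n_j,\quad g_j=\kappa\sum_{i\in F_j}(v_i-\mu_X),\quad f_j=\kappa\sum_{i\in F_j}\big((v_i-\mu_X)^2-\sigma_X^2\big).$$
Define $n_J,g_J,f_J$ by summing over $j\in J$. Direct expansion gives
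$$P_J:=(|X|+n_J)f_J-g_J^2=(|X|+n_J)^2\big(\sigma^2_{X\triangle F_J}-\sigma_X^2\big).$$
Hence $|P_J|\le E:=5\varepsilon k^2$. For $j\ne l$,
$$P_{\{j,l\}}-P_{\{j\}}-P_{\{l\}}=n_lf_j+n_jf_l-2g_jg_l.$$
Substitute $f_j=(g_j^2+P_{\{j\}})/k_j$ and use $|n_l|/k_j\le1/89$. This yields
$$\Big|\frac{n_l}{k_j}g_j^2+\frac{n_j}{k_l}g_l^2-2g_jg_l\Big|\le4E.$$

Relabel so that $|g_1|\ge|g_2|\ge|g_3|$, and suppose that $g_3^2>8E$. For $j<l$, we have $4E+|n_j|g_l^2/k_l\le|g_jg_l|$. Therefore
$$|g_l|\le\frac{|n_l|}{k_j}|g_j|\le3|g_l|.$$
The pair $(1,2)$ gives $|g_2|\le|g_1|/89$. The pairs $(1,3)$ and $(2,3)$ give $n_3\ne0$ and $|g_1|\le3(k_1/k_2)|g_2|\le4|g_2|$. These two conclusions contradict each other.

So $g_3^2\le8E$. It follows that $|g_3|\le7\sqrt\varepsilon\,k$ and $|f_3|\le9E/(0.89k)\le51\varepsilon k$. ∎

**Proposition 4.** *Let $0\le e_0\le k/10$, and consider an algorithm that can only query membership in $X$. Suppose it has error at most $\varepsilon$ with probability at least $1-\alpha$ whenever $|X\triangle Y|\le k/2$. Suppose also that it makes at most $m$ queries with probability at least $9/10$ whenever $|X\triangle Y|\le e_0$. Then $N(u,e_0)=O(m+L/\rho)$.*

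*Proof.* Let $\gamma$ be a small absolute constant, chosen at the end.

**Step 1: amplification.** Run $R$ independent copies, stopping each one if it asks for more than $m$ queries. Output a number $z$ such that more than half of the copies returned answers within $\varepsilon$ of $z$. If there is no such number, abstain. Call the output *wrong for $X$* if it is a number more than $2\varepsilon$ from $\mathrm{agg}(X)$.

If $|X\triangle Y|\le k/2$, the output is wrong with probability at most $(4\alpha)^{R/2}\le\alpha^{R/6}$. If $|X\triangle Y|\le e_0$, each copy is stopped or inaccurate with probability at most $1/5$. The algorithm then abstains with probability at most $(4/5)^{R/2}$. Choose $R=R(\gamma)$ so that these two bounds are at most $\exp(-L/\gamma)$ and $\gamma$, respectively.

The new algorithm always makes at most $m_1=\lceil Rm+L/\rho\rceil$ queries, and we may assume that they are distinct. Put $\delta=\sqrt{L/m_1}\le\sqrt\rho$.

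**Step 2: weights.** Let $A$ be either $Y$ or $D\setminus Y$. Put $x_i=|\varphi_Y(v_i)|$ on $A$ and $x_i=0$ elsewhere. The vector $u$ is a sum of at most four such vectors. By Lemma 1(2), it suffices to prove $N(x,e_0)=O(m_1)$.

Let $h=\lceil m_1/\gamma^3\rceil$. If $x$ has fewer than $h$ nonzero entries, put them all in $H$ and we are done. Otherwise let $\tau>0$ be the $h$-th largest entry, and put $w_i=\min(x_i,\tau)$.

We choose numbers $a_i\in[0,1]$, given by a nondecreasing function of $w_i$, and a partition $D=M\sqcup T$, such that
$$\sum_ia_i^2\le e_0,\qquad\|w_M\|_1^2+e_0\|w_T\|_2^2\le2K^2,\qquad\text{where }K=\sum_ia_iw_i.$$

- If $e_0=0$, take $a=0$ and $T=D$.
- If $w$ has at most $e_0$ nonzero entries, take $a_i=\mathbf 1[w_i>0]$ and $M=D$.
- Otherwise take $a_i=\min(1,w_i/\lambda)$, with $\lambda$ chosen so that $\sum a_i^2=e_0$, and take $M=\{i:w_i\ge\lambda\}$. Then $K=\|w_M\|_1+\|w_T\|_2^2/\lambda\ge\lambda e_0$. Hence $\|w_M\|_1\le K$ and $e_0\|w_T\|_2^2=(\lambda e_0)(\|w_T\|_2^2/\lambda)\le K^2$.

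Moving the $h$ largest entries of $x$ to $H$ gives
$$N(x,e_0)\le h+L\big(\|w\|_1+2K^2\big).\tag{3}$$

For $i\in A$, put
$$p_i=\gamma a_i^2,\qquad p'_i=\gamma^2\delta(a_i+\delta).$$
Define the *mass* of a set $U\subseteq A$ as $\sum_{i\in U}p'_iw_i$. The total mass is
$$\Lambda=\gamma^2\big(\delta K+\delta^2\|w\|_1\big).$$
Since $L=m_1\delta^2$, inequality (3) shows that it suffices to prove $\Lambda=O(1)$.

At least $h$ objects have $w_i=\tau$, and these objects share the largest mass. Therefore
$$p'_iw_i\le\Lambda/h\ \text{ for all }i\in A,\qquad\tau\le\frac{\Lambda}{h\gamma^2\delta^2}\le\gamma\Lambda.\tag{4}$$
Sort $A$ by $v_i$. By (4), we can cut it greedily into at most 101 consecutive *blocks*, each of mass at most $\Lambda/50$.

**Step 3: random neighborhoods.** Assign the objects of $A$ independently to disjoint sets $B_1,B_2,B_3,F_1,F_2,F_3$. Object $i$ goes to each $B_j$ with probability $p_i$, to each $F_j$ with probability $p'_i$, and otherwise to none. Let $B$ be the union of the $B_j$, and $F$ the union of the $F_j$.

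By Cauchy–Schwarz and $\delta^2n\le k$,
$$\sum_{i\in A}p'_i\le\gamma^2\big(\delta\sqrt{e_0n}+\delta^2n\big)\le2\gamma^2k.$$
Also, $B$ has expected size at most $3\gamma e_0$ and expected mass at most $3\gamma\Lambda$. By Markov's inequality, except with probability $O(\gamma)$,
$$|B|\le e_0,\qquad|F|\le k/100,\qquad\mathrm{mass}(B)\le\Lambda/100.\tag{5}$$

Put $X_J=Y\triangle B_J$. Let $Q_J$ be the set of objects queried on input $X_J$, using coins independent of the assignment.

**Step 4: unqueried changes do not move the answer.** Fix nonempty $J,J'\subseteq\{1,2,3\}$ and a block $I$. Put
$$X'=X_J\triangle\big((F_{J'}\cap I)\setminus Q_J\big).$$
We claim that
$$\Pr\big[(5)\text{ holds and }|\mathrm{agg}(X')-\mathrm{agg}(X_J)|>4\varepsilon\big]\le4\gamma.\tag{6}$$

A *transcript* consists of the coins, the queries and their answers. Let $P$ be the joint law of $X'$ and the transcript on $X_J$. This transcript is also the one on $X'$, because the two sets agree on $Q_J$. Let $P'$ be the joint law of $Y\triangle(B_J\cup(F_{J'}\cap I))$ and the transcript on that set.

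Given the transcript, the set has the same conditional law under $P$ and $P'$. The queried labels are fixed. Each unqueried $i\in A$ differs from its label in $Y$ independently, with probability $|J|p_i+|J'|p'_i\mathbf 1[i\in I]$. So $\mathrm{KL}(P\|P')$ equals the divergence between the transcripts.

Queries outside $I$ contribute nothing to this divergence. For $i\in I$, we use $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(\bar p))\le(p-\bar p)^2/(\bar p(1-\bar p))$. For small $\gamma$, such a query contributes at most
$$\frac{18\,(p'_i)^2}{p_i+p'_i}\le\frac{36\gamma^4\delta^2(a_i^2+\delta^2)}{\gamma^2(a_i^2+\delta^2)}\le\delta^2.$$
The chain rule now gives $\mathrm{KL}(P\|P')\le m_1\delta^2=L$.

Let $W$ be the event that the set is within distance $k/2$ of $Y$ and the output is wrong for it. By Step 1, $P'(W)\le\exp(-L/\gamma)$. The change-of-measure inequality gives $P(W)\le2\gamma$.

On the event in (6), either the algorithm abstains on $X_J$, or its output is wrong for $X_J$, or $W$ occurs. Together with (5), these have probability at most $\gamma$, $\gamma$ and $2\gamma$, respectively. This proves (6).

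**Step 5: the unqueried changes have large weight.** For nonempty $J$ and a block $I$, define
$$G_J=\{i\in A:|\varphi_{X_J}(v_i)|\ge w_i/9\},\qquad U_{J,I}=(G_J\cap I)\setminus(B_J\cup Q_J).$$
(If $X_J$ is empty, let $G_J$ be empty.)

Condition on $B_J$ and the coins, which determine $U_{J,I}$. For each $j$, the members $i$ of $U_{J,I}$ lie in $F_j$ independently, with probability at least $p'_i$. So the sum of $w_i$ over $F_j\cap U_{J,I}$ has mean at least $\mathrm{mass}(U_{J,I})$, and variance at most $\tau$ times its mean. By Chebyshev's inequality and (4), except with probability $8000\gamma$,
$$\mathrm{mass}(U_{J,I})\ge\frac\Lambda{2000}\ \Longrightarrow\ \sum_{i\in F_j\cap U_{J,I}}w_i\ge\frac\Lambda{4000}.\tag{7}$$

The number of choices of $J,J',I,j$ is an absolute constant. Choose $\gamma$ so small that all the failure probabilities sum to less than one. Fix an outcome in which (5) holds, every implication (7) holds, and no event in (6) occurs.

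**Step 6: a finite difference.** The indicator vector of $X_J$ is an affine function of the indicator vector of $J$. Hence $|X_J|^2\varphi_{X_J}(v_i)$ has degree at most two in the latter, and its third difference vanishes:
$$\sum_{J\subseteq\{1,2,3\}}(-1)^{|J|}\,|X_J|^2\varphi_{X_J}(v_i)=0.$$
We have $X_\emptyset=Y$ and $|X_J|\le1.1k$. Thus, for $i\in A$,
$$w_i\le|\varphi_Y(v_i)|\le1.21\sum_{J\ne\emptyset}|\varphi_{X_J}(v_i)|.$$
Since $7\cdot1.21<9$, the seven sets $G_J$ cover $A$. Fix $J$ such that $G_J$ has mass at least $\Lambda/7$.

The polynomial $\varphi_{X_J}$ changes sign at most twice, so it takes both signs on at most two blocks. Remove from $G_J$ these blocks, together with $B_J$ and $Q_J$. By (4), $Q_J\cap A$ has mass at most $\gamma^3\Lambda\le\Lambda/100$. The remaining mass is at least
$$\Big(\frac17-\frac2{50}-\frac1{100}-\frac1{100}\Big)\Lambda>0.08\,\Lambda.$$
So there is a block $I$ on which $\varphi_{X_J}$ does not change sign and for which $\mathrm{mass}(U_{J,I})\ge\Lambda/2000$.

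Put $F'_j=(F_j\cap I)\setminus Q_J$. By (7), for each $j$,
$$\Big|\sum_{i\in F'_j}\varphi_{X_J}(v_i)\Big|\ge\frac19\sum_{i\in F_j\cap U_{J,I}}w_i\ge\frac\Lambda{36000}.$$

The sets $F'_j$ lie in $A\setminus B$. They are therefore all inside $X_J$ if $A=Y$, and all outside $X_J$ otherwise. By (5) and the choice of outcome, Lemma 3 applies to $X_J$ and $F'_1,F'_2,F'_3$. We conclude that $\Lambda\le51\cdot36000$, as required. ∎

*Proof of Theorem 3.* Use embeddings on the real line, with the target at $0$ and radius $1$. The oracle places neighbors at $0$ and all other objects at $2$, so an oracle call is exactly a membership query.

In (a), place the proxy embedding of $i$ at $d_i$. It does not depend on $X$, so proxy calls carry no information. Apply Proposition 4 with $e_0=e/10$.

In (b), a call to either model is a membership query. Apply Proposition 4 with $e_0=k/10$.

In both cases, finish with $N(u,10e_0)\le10N(u,e_0)$. ∎

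### A.5 Proofs of Corollary 4 and Theorem 5

*Proof of Corollary 4.* For both aggregates, $u_i\le2/(\zeta k)$. Theorem 1 and Lemma 1(3) give the upper bounds.

For the lower bounds, use a column with values in $\{a,b\}$ in which $\lfloor k/4\rfloor$ neighbors have value $b$. For large $k$, every object has $u_i=\Omega(1/(\zeta k))$, for both AVG and VAR. By Lemma 1(3), for $j\le k$,
$$N(u,j)=\Omega\Big(\min\Big\{n,\ \frac L\rho\Big(\frac1\zeta+\frac{j}{k\zeta^2}\Big)\Big\}\Big).$$
When $\zeta$ is small and $k/L$ is large, this dominates the additive term in Theorem 3. ∎

*Proof of Theorem 5.* Assume $k/2\le\hat k\le2k$, as in §A.3. Apply Lemma 2 with $D$ ordered by attribute value. After rescaling, every count $kF(z)$, including $k$ itself, is estimated within $\zeta\hat k/8\le\zeta k/4$. Hence
$$|\hat F(z)-F(z)|\le\frac{\zeta k/2}{k-\zeta k/4}\le\zeta\qquad\text{for all }z.$$
The costs follow from Lemma 2 and Lemma 1(3).

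On a 0/1 column, $F(0)=1-\mu$. An estimate of $F$ therefore answers AVG, and the lower bounds of Corollary 4 apply. ∎
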